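# Temporal Consistency under Informative Censoring: Minimax Rates and a Threshold at One Half

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider dynamic survival data in which subjects drop out with a probability that depends, in an arbitrary and unknown way, on the states they have visited. We are given $N$ sequences, a class of $M$ survival models containing the true one, and a lower bound $\gamma$ on every subject's probability of complete follow-up. We determine the minimax prediction error for every horizon, up to factors that depend only on $\gamma$. For long horizons and $\gamma\ne1/2$, the root-mean-squared error is of order $(\log M/N)^{\min\{\gamma,1/2\}}$. Above one half, temporal consistency therefore removes the bias of informative censoring at the uncensored rate, with no model of the censoring or the dynamics and no dependence on the horizon. Below one half, no estimator can do so, and the follow-up probability becomes the exponent of the rate. Our estimator checks the temporal consistency of each model at the steps where its disagreement with a rival sets a new record.

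## 1 Introduction

Subjects seldom leave a longitudinal study at random. A patient whose biomarkers deteriorate may stop attending visits, and a user whose activity declines may stop being tracked. Regressing the observed time-to-event on an earlier state, as in static survival regression or landmarking [2], is then biased. The usual remedies model either the censoring mechanism or the evolution of the states. Both tasks can be much harder than the prediction problem itself.

Maystre and Russo [1] suggest another route. They fit a survival model by requiring that its prediction at a state agree, on average, with its prediction at the next state. The true model satisfies this condition on every observed transition, however dropout depends on the past. But a wrong model might appear to satisfy it too, by deferring its errors to the parts of the sequences that are never seen. Does temporal consistency suffice to learn a general survival model from informatively censored data, and at what cost?

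We answer this question in the minimax sense. Let $\gamma$ bound from below the probability that a sequence is followed to its end.

- If $\gamma>1/2$, the mean-squared error is of order $\log M/N$, as it is without censoring. The bound holds for the largest error along a sequence, does not depend on the horizon, and tolerates misspecification up to a constant factor.
- If $\gamma<1/2$, the minimax mean-squared error for long horizons is of order $(\log M/N)^{2\gamma}$. For a fixed horizon $K$ the parametric rate eventually returns, multiplied by $[4\gamma(1-\gamma)]^{-K}$.

A known censoring mechanism would give the parametric rate for every $\gamma>0$. Ignorance of the mechanism thus costs only a constant factor exactly when $\gamma>1/2$. Censoring on the scale of the threshold is not unusual: 55% and 60% of the sequences are censored in the two clinical datasets of [1].

**Organization of the paper.** After a review of earlier work, Section 2 sets up the problem and states the main theorem. Section 3 constructs the estimator and draws consequences for reinforcement learning (RL). Section 4 gives the matching lower bound, and Section 5 lists open questions. Complete proofs are in Appendix A.

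### 1.1 Related work

Consistency conditions for dynamic predictions go back to Jewell and Nielsen [3]. Maystre and Russo [1] turn them into an algorithm and prove that it converges for separable models, but give no statistical guarantee. Subsequent analyses of its statistical behavior, and of related temporal-difference methods, treat tabular models [4, 5, 6] or estimate the transition law under conditionally independent censoring [7].

Informative censoring is classically handled by inverse-probability weighting and its doubly robust refinements [8, 9]; see [10] for a recent treatment based on transition and censoring models. Sequential regression [9] needs no censoring model. However, its finite-sample theory, developed in RL as fitted value iteration [11], requires the class to be nearly closed under conditional expectations. If the class is only known to contain the truth, errors can grow exponentially with the horizon [12].

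The closest results concern offline RL under that weaker assumption. Xie and Jiang [13] compare value functions in pairs and need order $\varepsilon^{-4}$ samples for accuracy $\varepsilon$, times a polynomial in the horizon. They require every transition distribution to be dominated by the data distribution, which can fail even without censoring. Foster et al. [14] and Jia et al. [15] show that coverage of the marginal state distributions is insufficient, in the latter case even with trajectory data. We study the positivity condition that is standard for censored data. To our knowledge, neither a horizon-free rate nor a threshold was known under it.

We borrow several tools. Comparing distributions on the set where one exceeds the other is the method of Yatracos [16]. Weighting by a function of a running maximum is familiar from pathwise proofs of Doob's inequalities [17]. Hiding structure in randomly labeled states follows Robins and Ritov [18] and [14, 15]. The exponent also has a classical relative: the Kaplan–Meier estimator converges at slow polynomial rates when positivity *fails* in the tail [19]. Our lower bound shows that a chain satisfying positivity can imitate that situation.

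## 2 Preliminaries

We adopt the setting of [1]. A Markov chain $x_0,x_1,\ldots$ on an arbitrary state space $\mathcal X$ has an absorbing terminal state $\varnothing$, which it first reaches at time $T\in\{1,2,\ldots,\infty\}$. A state may encode the entire history. Given a horizon $K$, we wish to predict $Y=\min\{T,K+1\}$.

A *model* $q$ assigns to every non-terminal state a probability vector
$$q(x)=[\,f(1|x)\ \cdots\ f(K|x)\ \ S(K|x)\,].$$
We denote the true model by $q^\star$. For $t\le K$, the *forecast* $q_t$ is the law of $\min\{t+T',K+1\}$ with $T'\sim q(x_t)$ if $t<T$, and the point mass at $T$ otherwise. At time $T\wedge K$, every model forecasts the point mass at $Y$. We write $\|\cdot\|$ for the total variation distance, which lies in $[0,1]$ and dominates the largest gap between two survival curves.

**Censored sequences.** After $x_t$ is observed, with $t<T\wedge K$, the subject drops out with probability $c_t=c(x_0,\ldots,x_t)$, independently of the future of the chain. The function $c$ is unknown and unrestricted, apart from A1 below. Let $\tau\le T\wedge K$ be the last observed index and $D=\mathbf 1\{\tau<T\wedge K\}$ the dropout indicator. The dataset consists of $N$ independent sequences $(x_0,\ldots,x_\tau)$.

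**Assumption A1** (Positivity). *Almost surely, $\prod_{t<T\wedge K}(1-c_t)\ge\gamma$.*

**Assumption A2** (Realizability). *The true model $q^\star$ belongs to a known class $\mathcal Q$.*

Our upper bounds use A1 only through the weaker property
$$\mathbf P[D=1\mid x_0,\ldots,x_t,\ \tau\ge t]\le1-\gamma\qquad\text{for all }t.\tag{1}$$

### 2.1 Minimax risk

Throughout, $|\mathcal Q|\le M$ and $n=N/\log M$. Define
$$R=\sup_{\mathcal X,\mathcal Q}\ \inf_{\hat q}\ \sup\ \mathbf E\,\|\hat q(x_0)-q^\star(x_0)\|^2 .$$
Here $x_0$ is a fresh initial state, and the inner supremum is over chains and censoring mechanisms satisfying A1–A2. The estimator may depend on $\gamma$ and need not take values in $\mathcal Q$.

**Theorem 1.** *Let $\gamma\in(0,1]$, $K\ge1$, $M\ge2$ and $n>1$. Then $R/\rho$ lies between two positive constants that depend only on $\gamma$, where*
$$\rho=\frac1n\times\begin{cases}1&\text{if }\gamma>1/2,\\[2pt] \min\{\log(en),\sqrt K\}&\text{if }\gamma=1/2,\\[2pt] \left[\dfrac{b}{(1-\gamma+\gamma b)^2}\right]^K,\quad b=\min\left\{n^{1/K},\dfrac{1-\gamma}\gamma\right\},&\text{if }\gamma<1/2.\end{cases}$$

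The third case has two simple limits. If $n\ge[(1-\gamma)/\gamma]^K$, then $\rho=[4\gamma(1-\gamma)]^{-K}/n$. For all $K$ and $n$,
$$e^{-(\log n)^2/(4K)}\,n^{-2\gamma}\ \le\ \rho\ \le\ n^{-2\gamma},\tag{2}$$
so the rate is $n^{-2\gamma}$ as soon as $K\ge(\log n)^2$.

For comparison, suppose that $c$ is known. Keeping each complete sequence with probability $\gamma/\prod_t(1-c_t)$ produces a $\mathrm{Binomial}(N,\gamma)$ number of unbiased, uncensored sequences. The case $\gamma=1$ of the theorem then gives risk $O(1/(\gamma n))$ for every $K$.

## 3 Methodology

By the Markov property, $q^\star_t$ is the conditional law of $Y$ given the history, and hence a martingale. This is the temporal-consistency condition of [1]. Since $\tau$ is a stopping time, it extends to the last observed forecast:
$$\mathbf E[\,q^\star_\tau\mid x_0,\ldots,x_t,\ \tau\ge t\,]=q_t^\star.\tag{3}$$
We need to decide at which steps to check (3), and with what weights. We first treat a pair of models, then a class, and finally choose the weights.

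### 3.1 Comparing two models

For a model $q$ and a rival $r$, let
$$d_t=\|q_t-r_t\|,\qquad E_t=\{y:q_t(y)>r_t(y)\},$$
so that $q_t(E_t)-r_t(E_t)=d_t$. A *weighting rule* is a sequence of functions $w_t=w_t(d_0,\ldots,d_t)$ with $0=w_{-1}\le w_0\le\cdots\le w_K\le1/5$. We measure the inconsistency of $q$ on one sequence by
$$Z(q,r)=\sum_{t=0}^{\tau}(w_t-w_{t-1})\,[\,q_t(E_t)-q_\tau(E_t)\,].\tag{4}$$
The rival points to outcomes that it considers overrated by $q$, and (4) records how far $q$ later retreats from them.

If $q=q^\star$, then $Z$ has mean zero by (3). If instead $r=q^\star$, its mean is at least $\mathbf E[A_\tau-DB_\tau]$, where
$$A_t=\sum_{j\le t}(w_j-w_{j-1})d_j,\qquad B_t=\max_{j\le t}w_jd_j .$$
The term $A_\tau$ is the disagreement that complete follow-up exposes, and $B_\tau$ bounds what a dropout can conceal. Because $B_t$ never decreases, (1) implies $\mathbf E[DB_\tau]\le(1-\gamma)\mathbf E[B_\tau]$. The unknown mechanism thus disappears from the problem, and what remains is a deterministic inequality.

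We call a rule *admissible with surplus* $\varphi_t=\varphi_t(d_0,\ldots,d_t)\ge0$ if, for all $t\le K$ and all $d_0,\ldots,d_t\in[0,1]$,
$$A_t\ \ge\ (1-\gamma)B_t+10\,w_t^2+\varphi_t.\tag{5}$$
The term $10w_t^2$ pays for sampling noise.

The threshold can already be seen here. Let $\bar d_t=\max_{j\le t}d_j$ and, ignoring scale, take $w_t=\bar d_t$. Then $A_t\ge\bar d_t^{\,2}/2$ and $B_t=\bar d_t^{\,2}$, which leaves a margin when $1-\gamma<1/2$.

### 3.2 Temporally-consistent model selection

Our estimator returns the model whose most damaging rival finds the least inconsistency.

---

**Algorithm 1** Record-weighted temporal consistency.

**Require:** $N$ sequences, a class $\mathcal Q$, a weighting rule $w$.

1. For every $(q,r)\in\mathcal Q^2$ and every sequence, compute $\ell(q,r)=Z(q,r)-5w_\tau^2$.
2. Let $L(q,r)$ be the sum of $\ell(q,r)$ over the sequences.
3. Return $\hat q\in\arg\min_{q}\max_{r}L(q,r)$.

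---

The running time is $O(M^2NK^2)$. The next result does not assume A2. Let $\bar q\in\mathcal Q$ attain the approximation error
$$\epsilon^2=\min_{q\in\mathcal Q}\ \mathbf E\max_{t\le\tau}\|q_t-q_t^\star\|^2 .$$

**Proposition 2.** *Assume (1), and let $w$ be admissible with surplus $\varphi$. Let $\Phi(q)=\mathbf E[\varphi_\tau]$, computed for the pair $(q,\bar q)$ on a fresh sequence. Then $\mathbf E\,\Phi(\hat q)\le2(\epsilon^2+1/n)$.*

*Sketch of proof.* By (3), no rival scores much against $\bar q$. By (5), the rival $\bar q$ scores about $N\Phi(q)$ or more against $q$. Both statements hold for exponential moments, so they extend to the whole class at a cost of $\log M$. ∎

### 3.3 Choosing the weights

Powers of the running maximum give a guarantee for all the predictions made along a sequence.

**Corollary 3.** *Assume (1), and let $\alpha\ge2$ satisfy $\alpha>1/\gamma$. With $w_t=(\gamma-1/\alpha)\,\bar d_t^{\,\alpha-1}/20$,*
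$$\mathbf E\max_{t\le\tau}\|\hat q_t-q_t^\star\|^2\le2\epsilon^2+2\left[\frac{80}{(\gamma-1/\alpha)^2}\left(\epsilon^2+\frac{\log M}N\right)\right]^{2/\alpha}.$$

For $\gamma>1/2$ we may take $\alpha=2$, which gives a constant-factor oracle inequality with no dependence on $K$. Sharp rates for $\gamma\le1/2$ require finer rules.

**Proposition 4.** *Under A1–A2, Algorithm 1 with an explicit rule depending only on $(\gamma,K,n)$ satisfies $\mathbf E\|\hat q(x_0)-q^\star(x_0)\|^2\le C_\gamma\,\rho$.*

*Sketch of proof.* For $\gamma<1/2$, the weights must grow quickly enough to outpace dropout. They can grow with the disagreement or with time, as in $\max_{j\le t}\lambda^{j-K}d_j^{\alpha-1}$. We show that the condition $1+u\le\lambda(1+\gamma u)^\alpha$ for all $u\ge0$ suffices, and optimize over $(\alpha,\lambda)$. A second, smaller weight absorbs the noise. At $\gamma=1/2$ we modify the linear rule by a slowly varying factor. ∎

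### 3.4 Connections to RL & extensions

**Off-policy evaluation.** Suppose that we evaluate a deterministic policy from episodes logged by an unknown policy, with total reward in $[0,1]$. We treat an episode as censored at the first action that departs from the target policy. Then A1 says that the unknown importance weight of an episode is at most $W=1/\gamma$.

A candidate value function defines a Bernoulli forecast whose mean is the reward so far plus the predicted value, clipped to $[0,1]$. Apart from (1), our upper bounds use only that the true forecast is a martingale and that all forecasts agree at the end of a complete sequence. They therefore apply unchanged. The lower bound of Section 4 transfers as well, with dropout represented by a second action that leads to a sink.

Consequently, with $M$ candidates that include the true value function, the worst-case number of episodes needed for root-mean-squared error $\varepsilon$ at the initial state is
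$$\Theta_W\big(\varepsilon^{-\max\{2,W\}}\log M\big)\qquad(W\ne2),$$
where the worst case is taken over all horizons.

**Parametric models.** Suppose that $\theta\mapsto q_\theta(x)$ is $\Lambda$-Lipschitz on the unit ball of $\mathbf R^k$, uniformly in $x$, and that the family contains $q^\star$. A net with $\log M\le k\log(1+2\Lambda\sqrt N)$ achieves $\epsilon^2\le1/N$, and Corollary 3 applies to it.

**Unknown $\gamma$.** The bound on the score against $\bar q$, inequality (7) below, holds for every weighting rule, admissible or not. We may therefore maximize in Line 3 over a finite set $\mathcal W$ of rules as well. Proposition 2 then holds for each admissible member of $\mathcal W$, with an additional term $\log|\mathcal W|/N$.

## 4 Statistical limits of temporal consistency

We now describe chains on which no estimator does better. Fix an integer $0\le J\le K-1$, a number $u>0$, and numbers $0<z_0\le\cdots\le z_J\le1/3$. Set
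$$a_j=\frac{z_j}{1-z_j},\qquad h_j=\frac{z_{j+1}-z_j}{1-z_j}.$$

There are $m=\lfloor\log_2M\rfloor$ ladders, and ladder $i$ has an unknown sign $\sigma_i\in\{\pm1\}$. A ladder state $(i,j,\nu)$ has a level $j\in\{0,\ldots,J\}$ and a label $\nu\in\{1,\ldots,V\}$, where $V=8KN^2$. The initial state is uniform on level $0$.

A subject eventually leaves its ladder with a *fate* $F\in\{\pm1\}$. If $F=+1$, it enters a deterministic countdown that reaches $\varnothing$ at time $K$. If $F=-1$, it enters an absorbing non-terminal state. There is no dropout outside the ladders. Each ladder state has one of two types.

- At an **exposed** state, the dropout probability is $1-\gamma$. The chain leaves the ladder at the next step, with $\mathbf P[F=\sigma_i]=(1+a_j)/2$.
- At a **sheltered** state, the dropout probability is $0$. With probability $h_j$ the chain leaves with $F=-\sigma_i$. Otherwise it moves to level $j+1$ of the same ladder, with a uniform label.

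States at level $J$ are exposed. Every other ladder state is made exposed independently with probability $u/(1+u)$, once and for all. The types are not revealed to the estimator.

A path meets at most one exposed state, so A1 holds. Moreover $(1-h_j)a_{j+1}-h_j=a_j$, so by backward induction $\mathbf E[\sigma_iF]=a_j$ from every state at level $j$, of either type. The true model $q^\sigma$ therefore depends on the signs but not on the types, and A2 holds with $\mathcal Q=\{q^\sigma\}$.

An observer who cannot see the types finds dropout at every level, although no subject is ever at risk twice. If $z_{j+1}=(1+\gamma u)z_j$, the observed exits from the two types also cancel exactly, so the sign can be learned only from the few subjects who reach the top.

**Proposition 5.** *We have $R\ge z_0^2/16$ whenever*
$$\mathcal E:=\sum_{j<J}\frac{[(1+\gamma u)z_j-z_{j+1}]^2}{\gamma u(1+u)^{j+1}}+\frac{z_J^2}{(1+u)^J}\le\frac1{36n}.$$
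*The parameters can be chosen so that this gives $R\ge c_\gamma\rho$.*

*Sketch of proof.* With high probability no ladder state is visited twice, so the types behave as if they were redrawn at each visit. Flipping one sign then changes the law of a sequence by $O(\mathcal E/m)$ in squared Hellinger distance. We conclude with Assouad's argument [20]. ∎

Propositions 4 and 5 together prove Theorem 1.

## 5 Conclusion & future work

Temporal consistency can replace a model of the censoring mechanism, for any finite class of survival models and with a guarantee that does not depend on the horizon. The replacement preserves the uncensored rate when every subject's probability of complete follow-up is bounded above one half. Otherwise the worst-case rate deteriorates, and Algorithm 1 loses no more than any estimator must.

Two questions remain. First, Algorithm 1 enumerates pairs of models. This is practical for choosing among trained models on held-out data, but we do not have an efficient implementation for continuous families, and our bounds do not apply to the iteration of [1]. Second, our lower bound uses a specially designed class. It would be useful to know which common survival models escape it.

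## A Proofs

### A.1 The oracle inequality

*Proof of Proposition 2.* Generate dropouts with uniform variables $U_0,U_1,\ldots$ that are independent of each other and of the chain. Let $\mathcal F_t=\sigma(x_j,U_j:j\le t)$. Then $\tau$ is a bounded stopping time and $q^\star_t=\mathbf P[Y\in\cdot\mid\mathcal F_t]$, so optional stopping gives (3).

*Step 1: $\bar q$ is nearly consistent.* Take the weights and sets associated with any pair of models, and let
$$\bar Z=\sum_{t\le\tau}(w_t-w_{t-1})[\bar q_t(E_t)-\bar q_\tau(E_t)].$$
The same sum with $q^\star$ in place of $\bar q$ has mean zero by (3), because $w_t-w_{t-1}$ and $E_t$ are functions of $x_0,\ldots,x_t$. The two sums differ by at most $2w_\tau\max_{t\le\tau}\|\bar q_t-q^\star_t\|$. Hence
$$|\mathbf E\bar Z|\le\mathbf Ew_\tau^2+\epsilon^2.\tag{6}$$
In particular, $\mathbf EZ(\bar q,r)\le\mathbf Ew_\tau^2+\epsilon^2$ for every $r$.

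*Step 2: models far from $\bar q$ are inconsistent.* Consider the pair $(q,\bar q)$. We have $q_t(E_t)-\bar q_t(E_t)=d_t$ and $q_\tau(E_t)-\bar q_\tau(E_t)\le d_\tau$. Also $d_\tau=0$ unless $D=1$. Therefore
$$Z(q,\bar q)\ge A_\tau-w_\tau d_\tau+\bar Z\ge A_\tau-DB_\tau+\bar Z.$$
Set $B_{-1}=0$. The increment $B_t-B_{t-1}$ is a non-negative function of $x_0,\ldots,x_t$, so (1) gives
$$\mathbf E[DB_\tau]=\sum_t\mathbf E\big[(B_t-B_{t-1})\mathbf 1\{\tau\ge t\}D\big]\le(1-\gamma)\,\mathbf EB_\tau .$$
Combining this with (5) and (6) yields $\mathbf EZ(q,\bar q)\ge9\,\mathbf Ew_\tau^2+\Phi(q)-\epsilon^2$.

*Step 3: exponential moments.* Since $|Z|\le w_\tau\le1/5$, we have $|\ell|\le2w_\tau\le1$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives $e^{\pm\ell}\le1\pm\ell+4w_\tau^2$. Steps 1 and 2 then imply
$$\mathbf Ee^{\ell(\bar q,r)}\le1+\epsilon^2\le e^{\epsilon^2},\tag{7}$$
$$\mathbf Ee^{-\ell(q,\bar q)}\le1+\epsilon^2-\Phi(q)\le e^{\epsilon^2-\Phi(q)}.\tag{8}$$

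*Step 4: the whole class.* The definition of $\hat q$ gives $L(\hat q,\bar q)\le\max_rL(\hat q,r)\le\max_rL(\bar q,r)$. Thus
$$N\Phi(\hat q)\le\max_q\,[N\Phi(q)-L(q,\bar q)]+\max_rL(\bar q,r).$$
Apply $\mathbf E\max_iX_i\le\log\sum_i\mathbf Ee^{X_i}$ to each maximum. By (7), (8) and the independence of the sequences, each has expectation at most $\log M+N\epsilon^2$. ∎

### A.2 Admissible rules

We use the notation $A_t,B_t$ for any non-decreasing sequence $v_t\in[0,1]$ in place of $w_t$, with $v_{-1}=0$. As functions of the sequence, $A_t$ is linear, and $B_t$ is subadditive and positively homogeneous. Suppose that, for some $\kappa\in(0,2]$ and $\psi_t\ge0$,
$$A_t\ge(1-\gamma)B_t+\kappa v_t^2+\psi_t.\tag{9}$$
Then $w=\kappa v/10$ is admissible with surplus $\kappa\psi/10$. It is therefore enough to verify (9).

**Lemma 6.** *Let $\alpha>1$, $\beta\in(0,1]$ and $\lambda\ge1$ satisfy $1+u\le\lambda(1+\beta u)^\alpha$ for all $u\ge0$. For $v_t=\max_{j\le t}\lambda^{j-K}d_j^{\alpha-1}$,*
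$$A_t\ge(1-\beta)B_t+\beta\lambda^{-K}d_0^\alpha .$$

*Proof.* Define $s_t\ge0$ by $v_t=\lambda^{t-K}s_t^{\alpha-1}$, and let $P_t=v_ts_t=\lambda^{t-K}s_t^\alpha$. Then $d_t\le s_t$, with equality if $t=0$ or $v_t>v_{t-1}$. Hence $A_0=P_0=\lambda^{-K}d_0^\alpha$, and for $t\ge1$,
$$A_t-A_{t-1}=P_t-v_{t-1}s_t\ge0.$$
We claim that this increment is at least $(1-\beta)(P_t-P_{t-1})$.

If $s_t\le s_{t-1}$ or $s_{t-1}=0$, the increment is at least $\max\{0,P_t-P_{t-1}\}$, which suffices. Otherwise write $s_t=(1+\beta u)s_{t-1}$ with $u>0$. Then $P_t=\lambda(1+\beta u)^\alpha P_{t-1}\ge(1+u)P_{t-1}$, and so
$$A_t-A_{t-1}=P_t-P_{t-1}-\beta uP_{t-1}\ge(1-\beta)(P_t-P_{t-1}).$$

Summing gives $A_t\ge A_j\ge(1-\beta)P_j+\beta P_0$ for all $j\le t$. The lemma follows because $P_j\ge v_jd_j$. ∎

*Proof of Corollary 3.* By Bernoulli's inequality, Lemma 6 applies with $\lambda=1$ and $\beta=1/\alpha$. Here $v_t=\bar d_t^{\,\alpha-1}$, and $B_t=\bar d_t^{\,\alpha}\ge v_t^2$ because $\alpha\ge2$. So (9) holds with $\kappa=(\gamma-1/\alpha)/2$ and $\psi_t=\kappa\bar d_t^{\,\alpha}$. Proposition 2 gives
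$$\mathbf E\max_{t\le\tau}\|\hat q_t-\bar q_t\|^\alpha\le80(\gamma-1/\alpha)^{-2}(\epsilon^2+1/n).$$
Jensen's inequality and the triangle inequality complete the proof. ∎

*Proof of Proposition 4.* Take $\bar q=q^\star$, so that $\epsilon=0$. Inside expectations, $d_0$ denotes $\|\hat q(x_0)-q^\star(x_0)\|$. The case $\gamma>1/2$ is Corollary 3 with $\alpha=2$.

**The case $\gamma<1/2$.** Let
$$\lambda(\alpha,\beta)=\sup_{u\ge0}\frac{1+u}{(1+\beta u)^\alpha}.$$
For $\alpha\ge1$ this is finite and non-increasing in $\alpha$, and it equals $1$ exactly when $\alpha\beta\ge1$. For $\beta\le\gamma$ we also have $\lambda(\alpha,\beta)\le(\gamma/\beta)^\alpha\lambda(\alpha,\gamma)$.

We first find $\beta<\gamma$, depending only on $\gamma$, such that
$$\lambda(2\alpha-2,\beta)\le\lambda(\alpha,\gamma)^2\qquad\text{for all }\alpha\in[2,1/\gamma].\tag{10}$$
Fix $\alpha_0$ strictly between $1+1/(2\gamma)$ and $1/\gamma$. Then $(2\alpha_0-2)\gamma>1$ and $\lambda(\alpha_0,\gamma)>1$. We can thus choose $\beta<\gamma$ with $(2\alpha_0-2)\beta\ge1$ and $(\gamma/\beta)^{\alpha_0}\le\lambda(\alpha_0,\gamma)$. For $\alpha\ge\alpha_0$, the left side of (10) equals $1$. For $2\le\alpha\le\alpha_0$, it is at most
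$$\lambda(\alpha,\beta)\le\lambda(\alpha_0,\gamma)\lambda(\alpha,\gamma)\le\lambda(\alpha,\gamma)^2.$$

Now fix $\alpha\in[2,1/\gamma]$, write $\lambda=\lambda(\alpha,\gamma)$, and set
$$v'_t=\max_{j\le t}\lambda^{j-K}d_j^{\alpha-1},\qquad v''_t=\max_{j\le t}\lambda^{2(j-K)}d_j^{2\alpha-3},\qquad v_t=\frac{v_t'+v_t''}2 .$$
Note that $v_t\le v'_t$ and $B_t''\ge(v'_t)^2$. Apply Lemma 6 to $v'$ with parameters $(\alpha,\gamma,\lambda)$. By (10), it also applies to $v''$ with parameters $(2\alpha-2,\beta,\lambda^2)$. We obtain
$$A'_t\ge(1-\gamma)B'_t+\gamma\lambda^{-K}d_0^\alpha,\qquad A''_t\ge(1-\gamma)B''_t+(\gamma-\beta)v_t^2 .$$
Averaging proves (9) with $\kappa=(\gamma-\beta)/2$ and $\psi=\gamma\lambda^{-K}d_0^\alpha/2$. Proposition 2 and Jensen's inequality yield
$$\mathbf Ed_0^2\le\frac{80}{\gamma(\gamma-\beta)}\left(\frac{\lambda^K}n\right)^{2/\alpha}.$$

It remains to choose $\alpha$. The function $G(x)=(1-\gamma+\gamma x)/(\gamma x)$ is decreasing, with $G(1)=1/\gamma$ and $G((1-\gamma)/\gamma)=2$. Take $\alpha=G(b)$. The derivative of $x/(1-\gamma+\gamma x)^\alpha$ has the sign of $G(x)-\alpha$, so $\lambda=b/(1-\gamma+\gamma b)^\alpha$. Therefore
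$$(\lambda^K/n)^{2/\alpha}=(b^K/n)^{2/\alpha}(1-\gamma+\gamma b)^{-2K}=\rho,$$
where the last equality holds because either $b^K=n$ or $\alpha=2$.

**The case $\gamma=1/2$.** We give one rule for each term of the minimum and use the better one.

*First rule.* Let $l(x)=\log(e/x)$ and $g(x)=x/l(x)$, with $g(0)=0$. Set $v_t=g(\bar d_t)$, so that $B_t=\bar d_t\,g(\bar d_t)$. The sequence $v$ increases only at steps where $d_j=\bar d_j$. Integrating by parts for the step $j=0$, we get
$$A_t\ge\int_0^{\bar d_t}xg'(x)\,dx+\int_0^{d_0}g(x)\,dx .$$
On $(0,1]$ we have $l\ge1$ and $g'=1/l+1/l^2$. Hence $xg'-g=x/l^2\ge(g^2)'/4$ and $(xg)'\le3g$. It follows that
$$A_t-\frac{B_t}2\ \ge\ \frac12\int_0^{\bar d_t}(xg'-g)\,dx+\int_0^{d_0}g\,dx\ \ge\ \frac{v_t^2}8+\frac{d_0\,g(d_0)}3 .$$
This is (9), so $\mathbf E[d_0g(d_0)]=O(1/n)$. Distinguishing whether $d_0\le n^{-1/2}$ gives $d_0^2\le1/n+\log(en)\,d_0g(d_0)$. Thus $\mathbf Ed_0^2=O(\log(en)/n)$.

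*Second rule.* Let $k_t=\sqrt{K+1-t}$, $v_t=\max_{j\le t}d_j/k_j$, and $P_t=k_tv_t^2\ge v_td_t$. For $1\le t\le K$, write $\delta=v_t-v_{t-1}$. Since $d_t=k_tv_t$ whenever $\delta>0$,
$$A_t-A_{t-1}=k_tv_t\delta=\tfrac12(P_t-P_{t-1})+\tfrac12k_t\delta^2+\tfrac12(k_{t-1}-k_t)v_{t-1}^2 .$$
We have $k_t\ge1$ and $k_{t-1}-k_t\ge1/(3k_t)$. The last two terms therefore sum to at least
$$\frac{\delta^2}4+\left(\frac{k_t\delta^2}4+\frac{v_{t-1}^2}{6k_t}\right)\ge\frac{\delta^2}4+\frac{2\delta v_{t-1}}{\sqrt{24}}\ge\frac{v_t^2-v_{t-1}^2}5 .$$
Since $A_0=P_0\ge v_0^2$, summing gives $A_j-v_j^2/5\ge P_j/2+P_0/4$ for every $j$. The left side is non-decreasing in $j$, because $k_tv_t\delta\ge(v_t^2-v_{t-1}^2)/2$. Hence (9) holds with $\kappa=1/5$ and $\psi=d_0^2/(4\sqrt{K+1})$, and $\mathbf Ed_0^2=O(\sqrt K/n)$. ∎

### A.3 The lower bound

*Proof of Proposition 5.* We bound the risk averaged over uniform signs and random types.

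*Step 1: removing the types.* Let $\bar P_\sigma$ be the law of the dataset averaged over the types. Let $\tilde P_\sigma$ be its law when a type is drawn afresh at every visit. Under $\tilde P_\sigma$ the sequences are independent.

Draw in advance a label for each sequence and level, and reveal the type of a state when it is first visited. The two processes can be coupled to agree unless two sequences share a label at some level. Hence $\|\bar P_\sigma-\tilde P_\sigma\|\le KN^2/V=1/8$.

*Step 2: flipping one sign.* Under $\tilde P_\sigma$, the labels are independent of everything else. Apart from them, a sequence is described by its ladder, its last level, and whether it then drops out or is seen to leave with fate $+1$ or $-1$.

The probability $\pi_j\le(1+u)^{-j}$ of reaching level $j$ does not depend on $\sigma$, and neither does the probability of dropping out there. Given that level $j<J$ of ladder $i$ is reached, the probabilities of an observed exit with fates $\sigma_i$ and $-\sigma_i$ are
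$$p_j^+=\frac{\gamma u(1+a_j)}{2(1+u)},\qquad p_j^-=\frac{\gamma u(1-a_j)}{2(1+u)}+\frac{h_j}{1+u}.$$
Therefore
$$p_j^+-p_j^-=\frac{(1+\gamma u)z_j-z_{j+1}}{(1+u)(1-z_j)},\qquad p_j^++p_j^-\ge\frac{\gamma u}{1+u}.$$
At the top level, $p_J^+-p_J^-=\gamma a_J$ and $p_J^++p_J^-=\gamma$.

Flipping $\sigma_i$ exchanges $p_j^+$ and $p_j^-$ in ladder $i$ and changes nothing else. Since $z_j\le1/3$, the squared Hellinger distance between the two laws of one sequence is
$$H^2=\frac2m\sum_j\pi_j\Big(\sqrt{p_j^+}-\sqrt{p_j^-}\Big)^2\le\frac2m\sum_j\pi_j\frac{(p_j^+-p_j^-)^2}{p_j^++p_j^-}\le\frac{9\,\mathcal E}{2m}.$$
The total variation distance between the $N$-fold products is at most $\sqrt{NH^2}$ [20, Sec. 2.4]. As $N/m\le2n$, this is at most $\sqrt{9n\mathcal E}\le1/2$. With Step 1, we get $\|\bar P_\sigma-\bar P_{\sigma'}\|\le3/4$ whenever $\sigma$ and $\sigma'$ differ in one coordinate.

*Step 3: Assouad's argument.* The loss of any estimate equals $m^{-1}\sum_ie_i(\sigma_i)$, where $e_i(\sigma_i)$ is its average squared error over the initial states of ladder $i$. At each such state the two possible truths are at distance $a_0\ge z_0$. Hence $e_i(+1)+e_i(-1)\ge z_0^2/2$. For $\sigma,\sigma'$ differing only in coordinate $i$,
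$$\tfrac12\big[\mathbf E_{\bar P_\sigma}e_i(\sigma_i)+\mathbf E_{\bar P_{\sigma'}}e_i(\sigma_i')\big]\ge\frac{z_0^2}4\big(1-\|\bar P_\sigma-\bar P_{\sigma'}\|\big)\ge\frac{z_0^2}{16}.$$
Averaging over $i$ and $\sigma$ shows that some fixed choice of signs and types has risk at least $z_0^2/16$.

*Step 4: choosing the parameters.* If $\gamma>1/2$, or if $\gamma=1/2$ and $K=1$, take $J=0$ and $z_0=1/(6\sqrt n)$.

If $\gamma<1/2$, take $J=K-1$, $u=b-1$ and $z_j=z_0(1+\gamma u)^j$, scaled so that $z_J=\frac16\sqrt{b^J/n}\le\frac16$. Then $\mathcal E=1/(36n)$. Since $(1-\gamma+\gamma b)^2\ge4\gamma(1-\gamma)b$,
$$z_0^2=\frac1{36n}\left[\frac b{(1-\gamma+\gamma b)^2}\right]^{K-1}\ge\frac{\gamma(1-\gamma)}9\,\rho .$$

If $\gamma=1/2$ and $K\ge2$, take $J=K-1$, $s=\min\{\log(en),\sqrt J\}\ge1$, $u=s/J$, and
$$z_j=\xi\,(1+u/2)^j\,[2+u(J-j)],\qquad\xi=(288\,ns)^{-1/2}.$$
This sequence is non-decreasing, because $z_{j+1}-z_j=\xi u^2(1+u/2)^j(J-j-1)/2$. Its largest term satisfies $z_J\le2\xi e^{s/2}\le2\sqrt{e/288}<1/3$.

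Next, $(1+u/2)z_j-z_{j+1}=\xi u(1+u/2)^{j+1}$, and for $j\le J$,
$$\frac{(1+u/2)^{2j}}{(1+u)^j}\le e^{Ju^2/4}\le e^{1/4}<\frac43 .$$
Hence $\mathcal E\le\frac43\xi^2(2s+4)\le8\xi^2s=1/(36n)$. Finally, $z_0^2\ge\xi^2s^2=s/(288n)\ge\rho/(288\sqrt2)$. ∎

*Proof of (2).* The weighted AM–GM inequality gives $1-\gamma+\gamma b\ge b^\gamma$. So $\rho\le b^{K(1-2\gamma)}/n\le n^{-2\gamma}$.

For the lower bound, $x/(1-\gamma+\gamma x)^2$ is maximized at $x=(1-\gamma)/\gamma$. Replacing $b$ by $n^{1/K}$ therefore cannot increase $\rho$, which gives $\rho\ge(1-\gamma+\gamma n^{1/K})^{-2K}$. Hoeffding's lemma states that $1-\gamma+\gamma e^y\le e^{\gamma y+y^2/8}$, and taking $y=(\log n)/K$ completes the proof. ∎
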